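# Sharp Large-Dictionary Constants for Frequency and Distribution Estimation, from Local to Central Differential Privacy

Claude

*Autonomous unpublished manuscript*

### Abstract

This paper determines the leading constant of the optimal $\mathcal L_2$ loss when each of $n$ clients holds $m$ objects from a dictionary of size $d$ and every object is protected by $\epsilon$-differential privacy, with $\epsilon$ fixed. The case $m=1$ is the local model, and $n=1$ is the central model. Protocols may be fully interactive.

For frequency estimation, as $d,m\to\infty$, the optimal loss is $(1+o(1))\,d\,v_f(m/d)/(nm^2)$, where $v_f$ is the value of a linear program about a single count. This holds among unbiased estimators for every $n$, and among all estimators when $n\to\infty$ first. We solve the program in closed form for $m/d\to0$ and $m/d\to\infty$. Discrete Laplace noise attains the constant only in the second regime. In the first, an explicit unbiased estimator reduces the variance per count from about $8/\epsilon^2$ to the optimal $5.22/\epsilon^2$ for small $\epsilon$, and from about $2e^{-\epsilon/2}$ to the optimal $4e^{-\epsilon}$ for large $\epsilon$.

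For distribution estimation, with $n\to\infty$ followed by $d\to\infty$, we obtain the constant for every $m$. The two problems have the same constant when $m=1$. When $1\ll m\ll d$, frequency estimation is strictly harder.

## 1 Introduction

The best precision of a locally private histogram is known, including its constant. Suppose each of $n$ clients holds one object from a dictionary of size $d$. Subset Selection [2, 3] is asymptotically minimax for estimating the underlying distribution [4]. Pan [1] showed that it is also optimal among unbiased estimators of the frequencies of a fixed dataset. For large $d$, both losses are asymptotic to
$$\frac dn\cdot\frac{4e^\epsilon}{(e^\epsilon-1)^2}.$$

A client often holds many objects. A device records many events, a hospital has many patients, and a trusted curator holds the whole dataset. A client with $m$ objects can run Subset Selection $m$ times, which multiplies its variance by $m$. It can instead add discrete Laplace noise to its histogram [9, 10], which costs a variance of
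$$v_{\rm Lap}=\frac1{2\sinh^2(\epsilon/4)}$$
per count for any $m$. This paper finds the optimal cost, from the local end of the range to the central end.

**Proposition 1.** *Fix $\epsilon>0$. Consider interactive protocols for $n$ clients with $m$ objects each, whose transcript is $\epsilon$-private with respect to replacing one object.*

1. *As $d,m\to\infty$, the optimal worst-case loss of unbiased frequency estimation satisfies, uniformly in $n\ge1$,*
$$\inf_{\hat f}\mathcal L_2(\hat f)=(1-o(1))\,\frac{d}{nm^2}\,v_f(m/d),$$
*with $v_f$ defined in Eq. (3). The same holds among all estimators if $n\to\infty$ first.*

2. *The function $v_f$ is concave and nondecreasing. It is strictly below $v_{\rm Lap}$ and tends to $v_{\rm Lap}$ at infinity. At zero,*
$$v_f(0)=\min_{\substack{0<p,q<1\\ pq=e^{-\epsilon}}}\left[\frac{p}{(1-p)^2}+\frac1{(e^\epsilon-1)(1-q)}\right].$$

3. *As $n\to\infty$ and then $d\to\infty$, the minimax loss of distribution estimation is $(1+o(1))\,\frac d{nm^2}\,v_\theta(m/d)$, uniformly in $m\ge1$. Here $v_\theta$ is defined in Eq. (7), and $v_\theta(0)=\frac{4e^\epsilon}{(e^\epsilon-1)^2}<v_f(0)$.*

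With $n=1$, the first two parts give the asymptotically minimum variance of an unbiased histogram in the central model. On a large dictionary, many objects cost little more than one. At $\epsilon=4$, an unbiased histogram of $m=o(d)$ objects needs at most 1% more variance than a single locally private report. Discrete Laplace noise has 4.7 times the optimal variance.

The lower bound for frequency estimation has three steps. An orthogonal projection reduces any interactive protocol to a mechanism for one client. Next, an arbitrary mechanism on a large dictionary is shown to act on each count through a channel that splits $\epsilon$ between adding and removing an object. The split may be random, but all counts share it. We call it the *skew*, and it plays the role of the support size in [1]. Finally, we solve the resulting one-count problem at both ends of the range.

In between, the randomness of the skew cannot be dropped. When $m=d$ and $\epsilon$ is large, every fixed skew is strictly suboptimal (Theorem 4.1).

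### 1.1 Previous Work

For $m=1$, the sharp constant is due to Ye and Barg [4]. Finite-sample optimality among unbiased estimators appears in [5, 6] for distributions and in [1] for frequencies. Optimized unary encoding [7] splits the budget unevenly between the two directions of a bit flip, and our skew extends that idea to counts. Asi, Feldman and Talwar [8] reduced unbiased locally private mean estimation on the sphere to a single randomizer. Theorem 3.1 is a reduction of the same kind.

In the central model, geometric noise is universally optimal for a single count [10, 11], while no mechanism is universally optimal for histograms [12]. Padakandla, Kumar and Szpankowski [13] studied the optimal $\mathcal L_1$ distortion for a fixed dictionary and a growing dataset. Geometric lower bounds [14] give orders of magnitude. Recent work improves the post-processing of Laplace noise, either without bias [15] or by empirical Bayes [16]. One-sided noise has been used under a weaker privacy definition [17], whereas we keep the standard one.

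Protecting each record of a client that holds many is common in federated learning, where optimal rates are known for several problems [18, 19]. User-level privacy [20] protects all $m$ objects together and is a different requirement.

Several of our tools are borrowed. Lemma 3.1 adapts the extremality of geometric noise [10, 11], using the recursion for private tests of Awan and Slavković [21]. Theorem 3.2 combines group privacy with the sampling argument behind de Finetti's theorem [22]. Theorem 3.3(a) uses a Barankin bound [23]. Theorem 3.5 uses the van Trees inequality [24], as in [25], and a Poisson analogue of a concavity theorem of Toscani [26].

## 2 Background

Throughout, $\epsilon>0$ is fixed and $\rho=e^{-\epsilon}$.

### 2.1 Privacy with Several Objects per Client

The input of a client is a histogram in
$$\mathcal H=\Big\{\mathbf c\in\mathbb Z_{\ge0}^d:\sum_x c_x=m\Big\}.$$
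Taking histograms as inputs loses nothing, because a client can list its objects in random order. Two histograms are neighbors if one is obtained from the other by replacing one object. A mechanism $M$ on $\mathcal H$ is *$\epsilon$-private* if $\Pr(M(\mathbf c)\in A)\le e^\epsilon\Pr(M(\mathbf c')\in A)$ for all neighbors and all events $A$.

A *protocol* has finitely many rounds. In each round, a client selected by the history sends a message whose law depends on the history and on its own input. Clients may speak repeatedly and may use public coins, but they share no secrets. The transcript $\Pi$ contains all messages and all public and server coins. We require $\Pi$ to be $\epsilon$-private in each client's input, for every value of the other inputs. An estimator is a function of $\Pi$.

**Lemma 2.1.** *Let the inputs $\mathbf c_1,\dots,\mathbf c_n$ be independent. Then the spaces*
$$\mathcal S_i=\{\mathbb E[\phi(\mathbf c_i)\mid\Pi]:\ \mathbb E\phi(\mathbf c_i)=0\}$$
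*are orthogonal in $L^2$ to each other and to the constants.*

Proof: Each message multiplies the likelihood by a factor that involves one input only. The inputs therefore remain independent given $\Pi$. For $i\ne j$, the inner product of $\mathbb E[\phi(\mathbf c_i)\mid\Pi]$ and $\mathbb E[\psi(\mathbf c_j)\mid\Pi]$ is thus $\mathbb E[\phi(\mathbf c_i)\psi(\mathbf c_j)]=0$. Every element of $\mathcal S_i$ has mean zero. ∎

### 2.2 Frequency and Distribution Estimation

In frequency estimation the inputs are arbitrary and the target is $\mathbf f=\frac1{nm}\sum_i\mathbf c_i$. In distribution estimation all $nm$ objects are drawn independently from $\boldsymbol\theta$, which is the target. The losses are
$$\mathcal L_2(\hat f)=\max_{\mathbf c_1,\dots,\mathbf c_n}\mathbb E\|\hat f-\mathbf f\|^2,\qquad \mathcal L_2(\hat\theta)=\sup_{\boldsymbol\theta}\mathbb E\|\hat\theta-\boldsymbol\theta\|^2 .$$
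Infima over estimators also range over protocols. A frequency estimator is unbiased if $\mathbb E\hat f=\mathbf f$ for all inputs. For one client, define
$$V(d,m)=\inf_M\max_{\mathbf c\in\mathcal H}\mathbb E\|M(\mathbf c)-\mathbf c\|^2, \tag{1}$$
where $M$ ranges over $\epsilon$-private mechanisms into $\mathbb R^d$ with $\mathbb EM(\mathbf c)=\mathbf c$.

### 2.3 Skewed Configuration

**Definition 2.1.** For $q\in[\rho,1]$, a *$q$-channel* is a sequence $(P_u)_{u\ge0}$ of probability laws on $\mathbb R$, indexed by a count $u$, such that
$$q\,P_u\le P_{u+1}\le e^\epsilon q\,P_u\qquad\text{for all }u. \tag{2}$$
A *skewed configuration* $P$ draws a skew $q$ from a law that does not depend on $u$, and then draws $T$ from a $q$-channel. We write $\sigma_P^2(u)=\mathbb E_u(T-u)^2$. The configuration is *unbiased* if $\mathbb E_uT=u$ for all $u$.

Equivalently, a skewed configuration is a sequence of joint laws of $(q,T)$ that have a common first marginal and satisfy Eq. (2), with $q$ read as a density. Mixtures of skewed configurations are again skewed configurations. Unbiasedness is required only after averaging over $q$. If $q\in\{\rho,1\}$, all laws of a $q$-channel coincide.

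Define
$$v_f(\lambda)=\inf\big\{\alpha+\beta\lambda:\ \beta\ge0,\ P\text{ unbiased},\ \sigma_P^2(u)\le\alpha+\beta u\text{ for all }u\big\}. \tag{3}$$
This is an infinite linear program that does not involve $d$, $m$ or $n$. As an infimum of nondecreasing affine functions, $v_f$ is concave, nondecreasing and upper semicontinuous.

**Lemma 2.2.** *For all $d$ and $m$, $V(d,m)\le d\,v_f(m/d)$.*

Proof: Draw $q$ once and apply the $q$-channel independently to each count. Replacing an object raises one count and lowers another, so the likelihood grows by at most $e^\epsilon q\cdot q^{-1}=e^\epsilon$. The loss is $\sum_x\sigma_P^2(c_x)\le\alpha d+\beta m$. ∎

For $q\in(\rho,1)$, we always write $p=\rho/q$. Let $\Gamma_p$ and $\Gamma_q$ be independent geometric variables, with $\Pr(\Gamma_p=j)=(1-p)p^j$ for $j\ge0$. Let $Z_q=\Gamma_p-\Gamma_q$, so that
$$\Pr(Z_q=z)=\frac{(1-p)(1-q)}{1-\rho}\times\begin{cases}p^z,&z\ge0,\\ q^{-z},&z\le0.\end{cases}$$
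The *geometric $q$-channel* outputs $Y=u+Z_q$. Its likelihood ratio $P_{u+1}(y)/P_u(y)$ equals $e^\epsilon q$ for $y>u$ and $q$ for $y\le u$. Discrete Laplace noise is the case $p=q$.

We reconstruct the count by
$$T_q(y)=\begin{cases}y+\dfrac q{1-q}-\dfrac p{1-p},&y\ge1,\\[2mm]-\dfrac p{1-p},&y\le0.\end{cases} \tag{4}$$
Given $Y\le0$, the variable $-Y$ has the law of $\Gamma_q$, whatever $u\ge0$ is. Thus $T_q(Y)$ is the conditional expectation of $Y-\mathbb EZ_q$ given $\max(Y,0)$. It is unbiased, and its variance $\operatorname{Var}Z_q-\Pr(Y\le0)\operatorname{Var}\Gamma_q$ equals
$$\sigma_q^2(u)=\frac p{(1-p)^2}+\frac q{(1-q)^2}\Big(1-\frac{1-p}{1-\rho}\,q^u\Big). \tag{5}$$
As a function of real $u\ge0$, this is increasing, bounded and strictly concave. Its tangent lines give, for every finite $\lambda$,
$$v_f(\lambda)\le\inf_q\sigma_q^2(\lambda)<v_{\rm Lap}. \tag{6}$$

### 2.4 Uniformly Random Permutation

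A mechanism into $\mathbb R^d$ is *symmetric* if permuting the coordinates of its input permutes its output in law. As in [1], any mechanism becomes symmetric if we permute the dictionary uniformly at random, run the mechanism, and undo the permutation. This preserves privacy and unbiasedness and does not increase the worst-case loss. It also preserves the average loss under a permutation-invariant prior.

## 3 Optimality in Precision

### 3.1 Reduction to One Client

**Theorem 3.1.** *For all $d$, $m$ and $n$,*
$$\inf_{\hat f\text{ unbiased}}\mathcal L_2(\hat f)=\frac{V(d,m)}{nm^2}.$$
*For fixed $d$ and $m$, the infimum over all estimators is $(1-o(1))\,V(d,m)/(nm^2)$ as $n\to\infty$.*

Appendix A proves this by projecting the estimator onto the spaces of Lemma 2.1. The second statement shows that the unbiased problem (1) governs the minimax loss of many clients even when the estimator may be biased.

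### 3.2 Reduction to One Count

For a histogram $\mathbf c$, let $N_u$ be the number of values $x$ with $c_x=u$.

**Theorem 3.2.** *Consider a sequence of symmetric $\epsilon$-private mechanisms $M$ and histograms $\mathbf c$, with $d\to\infty$. Suppose that $N_u\to\infty$ and $N_u/d\to\pi_u$ for every $u\ge0$, where $\pi$ is a probability vector. Suppose also that*
$$\tfrac1d\,\mathbb E\|M(\mathbf c)-\mathbf c\|^2\to r<\infty .$$
*Then some skewed configuration $P$ satisfies $\sum_u\pi_u\sigma_P^2(u)\le r$. If the mechanisms are unbiased, $P$ can be taken unbiased.*

The theorem allows arbitrary dependence between the output coordinates. Its proof, in Appendix B, examines the empirical law of the outputs among the values with a given count. If these laws violated Eq. (2), replacing $k$ objects would multiply the violation $k$ times and contradict group privacy.

### 3.3 Strict Lower Bound

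The next lemma compares channels with the same skew. For a summable sequence $\mu$, write $P_\mu=\sum_u\mu_uP_u$.

**Lemma 3.1.** *Let $\pi$ be a probability vector and $\mu$ a summable real sequence. Suppose that for every real $\tau$ there is a $j\ge0$ such that $\mu_u-\tau\pi_u\le0$ for $u<j$ and $\mu_u-\tau\pi_u\ge0$ for $u>j$. Then, for each $q\in(\rho,1)$, the geometric channel maximizes $\int(dP_\mu/dP_\pi)^2\,dP_\pi$ among all $q$-channels.*

This lemma alone does not settle the unbiased problem, because a configuration may mix several skews whose biases cancel. The following theorem shows that mixing gains nothing at the two ends of the range.

**Theorem 3.3.**

*(a) Every unbiased skewed configuration satisfies $\sigma_P^2(0)\ge\min_q\sigma_q^2(0)$. Hence $v_f(0)=\min_q\sigma_q^2(0)$.*

*(b) Every skewed configuration satisfies $\sup_u\sigma_P^2(u)\ge v_{\rm Lap}$.*

Both results are proved in Appendix C. By Eq. (5), part (a) is the formula for $v_f(0)$ in Proposition 1. We now combine the pieces.

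**Theorem 3.4.** *As $\min(d,m)\to\infty$, $V(d,m)=(1-o(1))\,d\,v_f(m/d)$. Moreover, $v_f(\lambda)\to v_{\rm Lap}$ as $\lambda\to\infty$.*

Proof: Pass to a subsequence on which $m/d\to\lambda\in[0,\infty]$ and $V(d,m)/d\to r$. Put $v_f(\infty)=v_{\rm Lap}$. We have $0<v_f(0)\le v_f\le v_{\rm Lap}$. By Lemma 2.2 and upper semicontinuity, both claims follow once we show $r\ge v_f(\lambda)$.

Call $\pi$ *admissible* if it is the point mass at zero, or if it has finite support and mean below $\lambda$. Admissible vectors form a convex set. Given one, choose $K\to\infty$ with $K^3=o(\min(d,m))$ and build a histogram as follows:

1. Assign each of the counts $0,\dots,K$ to $K$ values.
2. Assign counts in the proportions $\pi$, up to rounding, to all remaining values but one.
3. Assign the leftover objects to the last value.

The leftover is eventually nonnegative. Apply Theorem 3.2 to nearly optimal symmetric mechanisms on these histograms. It gives an unbiased $P$, depending on $\pi$, with $\langle\pi,\sigma_P^2\rangle\le r$. If $\lambda=0$, Theorem 3.3(a) finishes the proof.

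Let $\lambda>0$. We need one $P$ that works for all admissible $\pi$. The quantity $\langle\pi,\sigma_P^2\rangle$ is affine in each argument. For finitely many admissible $\pi^j$, the minimax theorem therefore gives
$$\inf_P\max_j\langle\pi^j,\sigma_P^2\rangle\le r .$$
Give configurations the topology of weak convergence of each $P_u$. Since $\mathbb E_uT^2\le e^{\epsilon u}\mathbb E_0T^2$, the unbiased configurations with $\sigma_P^2(0)\le r+1$ are tight and uniformly integrable. Their defining constraints pass to limits, so they form a compact set. Each $\langle\pi,\sigma_P^2\rangle$ is lower semicontinuous. By the finite intersection property, a single unbiased $P$ has $\langle\pi,\sigma_P^2\rangle\le r$ for every admissible $\pi$.

If $\lambda=\infty$, all point masses are admissible, and Theorem 3.3(b) gives $r\ge v_{\rm Lap}$. Otherwise, let $H(x)$ be the supremum of $\langle\pi,\sigma_P^2\rangle$ over finitely supported $\pi$ with mean at most $x$. This function is concave, nondecreasing, and at most $r$ on $[0,\lambda)$. It is therefore finite everywhere, and $H(\lambda)\le r$. A supporting line at $\lambda$ is feasible in Eq. (3), so $v_f(\lambda)\le r$. ∎

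### 3.4 Distribution Estimation

Let $g$ be the mass function of $\mathrm{Poisson}(\lambda)+Z_q$, with independent summands. Its Fisher information about $\lambda$ and the associated constant are
$$I_q(\lambda)=\sum_y\frac{(g(y-1)-g(y))^2}{g(y)},\qquad v_\theta(\lambda)=\inf_{\rho<q<1}\frac1{I_q(\lambda)}. \tag{7}$$

**Theorem 3.5.** *The lower and upper limits, as $n\to\infty$, of*
$$\frac{nm^2}{d\,v_\theta(m/d)}\,\inf_{\hat\theta}\mathcal L_2(\hat\theta)$$
*both tend to $1$ as $d\to\infty$, uniformly in $m\ge1$. The infimum is over all estimators.*

The proof is in Appendix D. Its lower bound uses Theorem 3.2 again. Its upper bound rests on the concavity of $1/I_q$, which makes the uniform distribution asymptotically the worst case.

At $\lambda=0$ we have $I_q(0)=(e^\epsilon q-1)(1-q)$, which is largest at $q=(1+\rho)/2$. This gives $v_\theta(0)=4e^\epsilon/(e^\epsilon-1)^2$. For this skew, $\Pr(Z_q\ge1)=1/(e^\epsilon+1)$, matching the optimal support size $d/(e^\epsilon+1)$ of Subset Selection.

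**Corollary 3.1.** *Let $n\to\infty$, and then let $m\to\infty$ with $m/d\to0$. The ratio of the minimax frequency loss to the minimax distribution loss tends to $v_f(0)/v_\theta(0)$, which exceeds $1$.*

Proof: Apply Theorems 3.1, 3.4 and 3.5. Appendix D.1 shows that $v_\theta$ is continuous. Strictness follows by evaluating the identity
$$\sigma_q^2(0)=\frac1{I_q(0)}+\frac{p^2(1-q)}{(1-\rho)(1-p)^2}$$
at the minimizing skew. ∎

## 4 Optimal Algorithms

### 4.1 Skewed Geometric Noise

For frequency estimation with $1\ll m\ll d$, the following one-round protocol is asymptotically optimal.

1. Choose $q$ to minimize $\sigma_q^2(0)$.
2. Each client adds an independent copy of $Z_q$ to each count and sends the results.
3. The server applies Eq. (4) to every entry, sums over the clients, and divides by $nm$.

For every $q$, $d$, $m$ and $n$, this estimator is unbiased, and by concavity its loss is at most $d\,\sigma_q^2(m/d)/(nm^2)$.

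For distribution estimation, the clients send the same kind of report, with $q$ chosen by Eq. (7). The server uses the estimator of Appendix D.3.

### 4.2 Random Skew

Suppose one channel is applied independently to every count, and the result is $\epsilon$-private for all $m$. The channel then satisfies Eq. (9) of Appendix B, so it is a $q$-channel for a fixed $q$. Such channels do not always reach the optimum.

**Theorem 4.1.** *Every unbiased $q$-channel satisfies $\sigma_P^2(1)\ge\sigma_q^2(1)$. For all sufficiently large $\epsilon$,*
$$v_f(1)<\min_q\sigma_q^2(1).$$

Thus, at $m=d$ and large $\epsilon$, a shared random skew strictly improves on every fixed one. Appendix E constructs the improvement. We do not claim that it is large.

### 4.3 Choosing an Algorithm

The table evaluates the closed forms. Multiplying an entry by $d/(nm^2)$ gives the leading term of the loss.

| $\epsilon$ | Distribution, $m\ll d$: $v_\theta(0)$ | Frequency, $1\ll m\ll d$: $v_f(0)$ | Discrete Laplace: $v_{\rm Lap}$ |
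|---|---|---|---|
| $\to0$ | $4/\epsilon^2$ | $5.22/\epsilon^2$ | $8/\epsilon^2$ |
| $1$ | $3.68$ | $4.20$ | $7.84$ |
| $2$ | $0.724$ | $0.767$ | $1.84$ |
| $4$ | $0.0760$ | $0.0767$ | $0.362$ |
| $8$ | $0.00134$ | $0.00134$ | $0.0380$ |
| $\to\infty$ | $4e^{-\epsilon}$ | $4e^{-\epsilon}$ | $2e^{-\epsilon/2}$ |

The number $5.22$ is $\min_{0<a<1}\,[a^{-2}+(1-a)^{-1}]$, rounded. The limits in $\epsilon$ are taken after those in $d$ and $m$.

Discrete Laplace noise is the right choice when each client has many more objects than the dictionary has values. When client histograms are sparse, the protocol of Section 4.1 should replace it.

## 5 Conclusion

This paper obtains the large-dictionary constants of private frequency and distribution estimation for clients that hold many objects. The frequency result includes unbiased histograms in the central model, where discrete Laplace noise is suboptimal whenever $m/d$ stays bounded.

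Some questions remain. We have no closed form for $v_f(\lambda)$ when $0<\lambda<\infty$. For fixed $m\ge2$, the bounds $V(d,1)\le V(d,m)\le d\,v_f(m/d)$ only place the frequency constant between $v_\theta(0)$ and $v_f(0)$. Our lower bounds give no rate of convergence, and we have not optimized communication.

## Appendix A. Proof of Theorem 3.1

For the upper bound, each client independently runs a nearly optimal mechanism for Eq. (1), and the server adds the reports.

For the lower bound, let $\kappa$ be a prior on $\mathcal H$. Let $V_\kappa$ be the infimum of $\mathbb E_\kappa\|M(\mathbf c)-\mathbf c\|^2$ over unbiased private mechanisms. Since $\mathcal H$ is finite and mechanisms can be mixed, the minimax theorem gives $V(d,m)=\sup_\kappa V_\kappa$. Since $V_\kappa$ is concave and nonnegative, priors with full support suffice.

**Projection.** Fix a protocol, and put $S=nm\hat f$ and $R=(nm)^2\mathcal L_2(\hat f)<\infty$. Let $e=S-\sum_i\mathbf c_i$. Draw the inputs independently from a prior $\kappa$ with full support and mean $\bar{\mathbf c}$. Let $S_i$ be the coordinatewise projection of $S$ onto $\mathcal S_i$.

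For every centered $\phi$, conditioning on $\Pi$ gives $\mathbb E[S_i\phi(\mathbf c_i)]=\mathbb E[S\phi(\mathbf c_i)]$. Hence
$$\mathbb E[S_i\mid\mathbf c_i]=\mathbb E[S\mid\mathbf c_i]-\mathbb ES .$$

Define a mechanism $M_\kappa(\mathbf c)$ as follows. Choose $i$ uniformly, give $\mathbf c$ to client $i$, and draw the other inputs from $\kappa$. Run the protocol and output $\bar{\mathbf c}+S_i$. This mechanism is $\epsilon$-private, and its bias is
$$b_\kappa(\mathbf c)=\frac1n\sum_i\big(\mathbb E[e\mid\mathbf c_i=\mathbf c]-\mathbb Ee\big).$$

Write $C=\mathbb E_\kappa\|\mathbf c-\bar{\mathbf c}\|^2+2\,\mathbb E_\kappa\langle b_\kappa(\mathbf c),\mathbf c-\bar{\mathbf c}\rangle$. Expanding squares gives
$$\frac1n\sum_i\mathbb E\|S_i\|^2=\mathbb E_\kappa\|M_\kappa(\mathbf c)-\mathbf c\|^2+C,$$
$$\mathbb E\|S-\mathbb ES\|^2=\mathbb E\|e-\mathbb Ee\|^2+nC .$$
By Lemma 2.1 and Bessel's inequality, $\sum_i\mathbb E\|S_i\|^2\le\mathbb E\|S-\mathbb ES\|^2$. Therefore
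$$\mathbb E_\kappa\|M_\kappa(\mathbf c)-\mathbf c\|^2\le R/n. \tag{8}$$
If $\hat f$ is unbiased, then $b_\kappa=0$ and $R\ge nV_\kappa$. This proves the first statement.

**Removing the bias.** Consider a sequence of arbitrary protocols with $n\to\infty$ and $R/n\to r<\infty$. Let $B(\kappa)=\mathbb Ee$ under $\kappa^{\otimes n}$. This is a polynomial in $\kappa$ with $\|B\|\le\sqrt R$ on the simplex. Its derivative in the direction $\delta_{\mathbf c}-\kappa$ is $n\,b_\kappa(\mathbf c)$, where $\delta_{\mathbf c}$ is a point mass.

Fix a prior $\kappa_0$ with full support and $\xi\in(0,1)$. Let $h$ be a smooth probability density on the simplex, with compact support in $\{\kappa:\kappa>(1-\xi)\kappa_0\}$. Let $M$ draw $\kappa$ from $h$ and run $M_\kappa$. Integration by parts on the simplex shows that its bias at $\mathbf c$ is
$$-\frac1n\int B(\kappa)\operatorname{div}\big(h(\kappa)(\delta_{\mathbf c}-\kappa)\big)\,d\kappa=O(n^{-1/2}).$$
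By Eq. (8), its average loss under $\kappa_0$ is at most $R/(n(1-\xi))$.

The finitely many laws $M(\mathbf c)$ have bounded second moments, so they converge weakly along a subsequence. Privacy passes to the limit, the means converge, and the loss is lower semicontinuous. The limit is thus an unbiased private mechanism, and $V_{\kappa_0}\le r/(1-\xi)$. Letting $\xi\to0$ and maximizing over $\kappa_0$ gives $r\ge V(d,m)$. ∎

## Appendix B. Proof of Theorem 3.2

Write $T=M(\mathbf c)$. Let $\hat P_u$ be the empirical law of the $T_x$ over the values $x$ with $c_x=u$. By symmetry, $\mathbb E\hat P_u$ is the law of any one of these coordinates.

**Tightness.** Choose $u_0$ with $\pi_{u_0}>0$. The assumption on the loss bounds the second moment of $\mathbb E\hat P_{u_0}$. Exchanging two counts $u$ and $u_0$ replaces $|u-u_0|$ objects, so symmetry and privacy give
$$\mathbb E\hat P_u\le e^{\epsilon|u-u_0|}\,\mathbb E\hat P_{u_0}.$$
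Each $\mathbb E\hat P_u$ therefore has bounded second moment. Along a subsequence, $(\hat P_u)_{u\ge0}$ converges in law to a sequence $(R_u)_{u\ge0}$ of random probability measures, and $\mathbb E\hat P_u\to\mathbb ER_u$ weakly.

**The privacy constraint.** Fix counts $u,u'$ and continuous functions $\phi,\psi:\mathbb R\to(0,1]$. We claim that, almost surely,
$$R_u(\phi)\,R_{u'+1}(\psi)\le e^\epsilon\,R_{u+1}(\phi)\,R_{u'}(\psi). \tag{9}$$
Fix numbers $a,b>0$ with $a>e^\epsilon b$, and consider the set of outputs
$$A=\big\{\hat P_u(\phi)\hat P_{u'+1}(\psi)>a,\quad \hat P_{u+1}(\phi)\hat P_{u'}(\psi)<b\big\}.$$
Fix $k$. Choose $2k$ distinct values: $x_1,\dots,x_k$ with count $u$, and $y_1,\dots,y_k$ with count $u'+1$. Obtain $\mathbf c'$ by moving one object from $y_j$ to $x_j$ for each $j$. Put
$$\Xi=\prod_{j=1}^k\phi(T_{x_j})\psi(T_{y_j}).$$

Both $A$ and the law of $M(\mathbf c)$ are invariant under the permutations that fix $\mathbf c$. Averaging $\Xi$ over these permutations amounts to sampling without replacement within each count class. The classes involved grow without bound, so this differs from sampling with replacement by $o(1)$, uniformly in $T$. Thus
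$$\mathbb E_{\mathbf c}[\Xi\,1_A]\ge a^k\Pr\nolimits_{\mathbf c}(A)-o(1).$$

Let $\hat P'_u$ be the empirical laws formed with the classes of $\mathbf c'$. For every output vector, they differ from $\hat P_u$ by $o(1)$ in total variation, uniformly in the vector. Hence $A$ is contained in
$$A'=\big\{\hat P'_{u+1}(\phi)\hat P'_{u'}(\psi)<b+o(1)\big\}.$$
In $\mathbf c'$, the $x_j$ have count $u+1$ and the $y_j$ have count $u'$. Averaging over the permutations that fix $\mathbf c'$ gives
$$\mathbb E_{\mathbf c'}[\Xi\,1_A]\le\mathbb E_{\mathbf c'}[\Xi\,1_{A'}]\le b^k+o(1).$$

Group privacy gives $\mathbb E_{\mathbf c}[\Xi1_A]\le e^{k\epsilon}\,\mathbb E_{\mathbf c'}[\Xi1_A]$. Therefore $\limsup\Pr_{\mathbf c}(A)\le(e^\epsilon b/a)^k$ for every $k$, and so $\Pr_{\mathbf c}(A)\to0$. The condition defining $A$ is open in the weak topology, so $(R_u)$ satisfies it with probability zero. Taking all rational $a,b$ proves Eq. (9).

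**The skew.** Let $\phi,\psi$ range over the piecewise linear functions into $(0,1]$ that have finitely many rational breakpoints, take rational values there, and are constant outside them. This family is countable and determines inequalities between finite measures. Put
$$q=\inf_{u,\phi}\frac{R_{u+1}(\phi)}{R_u(\phi)} .$$
Then $qR_u\le R_{u+1}$ by definition, and $R_{u'+1}\le e^\epsilon qR_{u'}$ by Eq. (9). Comparing total masses gives $\rho\le q\le1$. So $(R_u)$ is almost surely a $q$-channel.

Draw $(R_u)_{u\ge0}$, and on input $u$ draw $T$ from $R_u$. This is a skewed configuration in which $T$ has law $\mathbb ER_u$. Lower semicontinuity and Fatou's lemma give $\sum_u\pi_u\sigma_P^2(u)\le r$. Bounded second moments imply that the means converge, so unbiasedness is preserved. ∎

## Appendix C. Proofs regarding One Count

### C.1 Proof of Lemma 3.1

Let $\Phi(a)=\min\{a/p,\ 1-q(1-a)\}$, a strictly increasing function. In any $q$-channel, Eq. (2) gives $P_{u+1}(A)\le\Phi(P_u(A))$ for every event $A$, and likewise for randomized tests.

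Fix $\tau$, its index $j$, and an event $A$. In the geometric channel, take a test that accepts above a threshold $y_0$, rejects below it, and randomizes at $y_0$. Let $a_u$ be its acceptance probability on input $u$. Choose the test so that $a_j=P_j(A)$, using a constant test if this probability is $0$ or $1$.

For $u<y_0$ we have $a_{u+1}=a_u/p$. For $u\ge y_0$ we have $1-a_{u+1}=q(1-a_u)$. Hence $a_{u+1}=\Phi(a_u)$ for all $u$, which also holds for the constant tests. Induction in both directions from $j$ gives
$$a_u\ge P_u(A)\quad(u>j),\qquad a_u\le P_u(A)\quad(u<j).$$
It follows that $\sum_u(\mu_u-\tau\pi_u)P_u(A)\le\sum_u(\mu_u-\tau\pi_u)a_u$.

Let $G=dP_\mu/dP_\pi$, viewed under $P_\pi$, and let $G^*$ be its counterpart in the geometric channel. Taking $A=\{G>\tau\}$ yields $\mathbb E(G-\tau)_+\le\mathbb E(G^*-\tau)_+$ for every $\tau$. Both variables have mean $\sum_u\mu_u$. Thus $G^*$ dominates $G$ in the convex order, and $\mathbb EG^2\le\mathbb E(G^*)^2$. ∎

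### C.2 Proof of Theorem 3.3(a)

The function
$$\sigma_q^2(0)=\frac p{(1-p)^2}+\frac\rho{(1-\rho)(1-q)}$$
diverges at both ends of $(\rho,1)$. Let $t$ be a minimizer and $v$ the minimum. Put
$$s=\rho/t,\qquad W=\frac{t(1-s)}{1-t}.$$
The first-order condition reads $W^2=(1-\rho)(1+s)/(1-s)$. Since $\rho<s$, it gives $W^2\ge1+s\ge2s^2$, so $s/W<3/4$. Consequently
$$1-\frac st=(1-s)\Big(1-\frac sW\Big)\ge\frac{1-s}4. \tag{10}$$
In particular $s<t$ and $s^2<\rho$. Hence
$$W(1-s)=\sqrt{(1-\rho)(1-s^2)}\ge1-\rho,\qquad 1-\rho s\le1-s^3\le3(1-s). \tag{11}$$

**Step 1: a Barankin bound.** Set $\mu_0=0$ and
$$\mu_u=s^u+\frac{\rho}{(1-\rho)(1-t)}\,1[u=1]\qquad(u\ge1).$$
Then $\sum_uu\mu_u=v$. For an unbiased skewed configuration with $\sigma_P^2(0)<\infty$, let $G=dP_\mu/dP_0$, a function of $(q,T)$. If $G$ is square integrable, then $\mathbb E_0[TG]=\sum_uu\mu_u$, and Cauchy–Schwarz gives
$$v^2\le\sigma_P^2(0)\operatorname{Var}_0G. \tag{12}$$

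The law of $q$ does not depend on $u$, so $\mathbb E_0[G\mid q]=\sum_u\mu_u$ is constant. It therefore suffices to prove $\operatorname{Var}_0G\le v$ for every $q$-channel. The variance is zero when $q\in\{\rho,1\}$. For other $q$, Lemma 3.1 with $\pi=\delta_0$ and $j=0$ reduces the task to the geometric channel. Let $Q(z)$ be the variance in that channel, where $z=q/t\in(s,1/t)$.

**Step 2: computing $Q$.** In the geometric channel, $P_u(y)/P_0(y)=q^u\rho^{-\min(u,y_+)}$. Put $D=1-\rho z$ and $k=(1-\rho)/D$. Summing the increments in $y$ gives
$$G=\text{const}+\frac{Wz}{1-s}\,1[Y\ge1]+k\sum_{i=1}^{Y}z^i, \tag{13}$$
where the sum is empty for $Y\le0$. On input zero,
$$\Pr(Y\ge1)=\frac{s(1-tz)}{z(1-\rho)},\qquad\Pr(Y\le0)=\frac{z-s}{z(1-\rho)}.$$
Also $\Pr(Y\ge i\mid Y\ge1)=p^{i-1}$, with $pz=s$ and $sz<1$. Given $Y\ge1$, the sum $\sum_{i\le Y}z^i$ therefore has mean $\frac z{1-s}$ and second moment $\frac{z^2(1+s)}{(1-s)(1-sz)}$.

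Write $A=(1-tz)(z-s)$. The law of total variance yields
$$Q(z)=\frac{s\,F(z)}{(1-\rho)^2(1-s)^2},\qquad F(z)=A\Big[W^2+2Wk+k^2\,\frac{1-\rho sz}{1-sz}\Big].$$

**Step 3: $z=1$ is a critical point.** At $z=1$, Eq. (13) equals $T_t(Y)$ plus a constant, so $Q(1)=v$. Applying Eq. (12) to $T_q(Y)$ gives $Q(z)\,\sigma_{tz}^2(0)\ge v^2$, with equality at $z=1$. The second factor has derivative zero there, so $Q'(1)=0$.

**Step 4: $Q$ is concave.** Write
$$F=W^2A+2W(1-\rho)\frac AD+(1-\rho)^2g_1g_2,$$
where
$$g_1=\frac{1-tz}{1-sz},\qquad g_2=\frac{z-s}{D}\cdot\frac{1-\rho sz}{D}.$$

The first term is concave. Polynomial division gives $(A/D)''=-2t(1-s)(1-\rho s)/D^3$. By Eq. (11), the second term of $F$ thus has second derivative at most $-4C$, where
$$C=\frac{t(1-\rho)^2(1-\rho s)}{D^3}>0 .$$

Because $s<t$, the function $g_1$ is positive, decreasing and concave. The function $g_2$ is a product of two positive increasing functions. Hence $(g_1g_2)''\le g_1g_2''$. From $\rho g_2=(1-\rho s-D)(1-s+sD)/D^2$ and Eq. (11),
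$$g_2''=\frac{st(1-\rho s)}{D^3}\Big[\frac{6(1-s)}D+2s-\frac{2(1-s)}{1-\rho s}\Big]\le\frac{st(1-\rho s)}{D^3}\Big[\frac{6(1-s)}D+\frac43\Big].$$

Put $\xi=s(1-tz)/(1-s)>0$. Then $D=(1-s)(1+\xi)$, and Eq. (10) gives
$$1-sz=\Big(1-\frac st\Big)+\frac st(1-tz)\ge(1-s)\Big(\frac14+\xi\Big).$$
Thus $sg_1\le\xi/(\frac14+\xi)$. Since $(\frac14+\xi)(1+\xi)\ge\frac94\xi$, the third term of $F$ has second derivative at most
$$C\,\frac{\xi}{\frac14+\xi}\Big[\frac6{1+\xi}+\frac43\Big]\le C\Big[6\cdot\frac49+\frac43\Big]=4C .$$

Therefore $F''\le0$, and $Q(z)\le Q(1)=v$ for all $z$. Eq. (12) gives $\sigma_P^2(0)\ge v$. Together with Eq. (6), this proves $v_f(0)=v$. ∎

### C.3 Proof of Theorem 3.3(b)

Suppose $\sigma_P^2(u)\le r<\infty$ for all $u$. Average the laws of $(q,T-u)$ under $P_u$ over $0\le u<K$, and take a weak limit $\nu$ along a subsequence $K\to\infty$. Its second coordinate has second moment at most $r$. By Eq. (2),
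$$q\nu\le\nu^+\le e^\epsilon q\nu,$$
where $\nu^+$ is $\nu$ with its second coordinate shifted up by one.

Condition on $q$ and on the fractional part of the second coordinate. The integer part $Z$ then has a mass function $g$ with
$$g(z+1)\ge p\,g(z),\qquad g(z-1)\ge q\,g(z).$$
Summability forces $p,q<1$. We show that $\operatorname{Var}Z\ge\operatorname{Var}Z_q$.

Let $\omega_0=\Pr(Z_q>0)$, so that $\omega_0/p=\Pr(Z_q>-1)$. Take the largest $j$ with $\omega:=\Pr(Z>j)\ge\omega_0$. Since $\Pr(Z>j+1)\ge p\,\omega$, we have $\omega\le\omega_0/p$.

Let $h$ be the mass function of $Z-j-1$ given $Z>j$. Then $(h(z)-p\,h(z-1))/(1-p)$ is a mass function on the nonnegative integers, and its convolution with the law of $\Gamma_p$ is $h$. So, given $Z>j$, the variable $Z-j-1$ is distributed as $\Gamma_p$ plus an independent nonnegative variable. Likewise, given $Z\le j$, the variable $j-Z$ is distributed as $\Gamma_q$ plus an independent nonnegative variable. Therefore
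$$\operatorname{Var}Z\ge\omega\operatorname{Var}\Gamma_p+(1-\omega)\operatorname{Var}\Gamma_q+\omega(1-\omega)(1+\mathbb E\Gamma_p+\mathbb E\Gamma_q)^2 .$$

The right side is concave in $\omega$. It equals $\operatorname{Var}Z_q$ at both $\omega_0$ and $\omega_0/p$, as is seen by splitting $Z_q$ at $j=0$ and at $j=-1$. This proves $\operatorname{Var}Z\ge\operatorname{Var}Z_q$.

Finally, with $p=e^{-a}$, convexity of $1/\sinh^2$ gives
$$\operatorname{Var}Z_q=\frac1{4\sinh^2(a/2)}+\frac1{4\sinh^2((\epsilon-a)/2)}\ge v_{\rm Lap}.$$
Averaging over the conditioning yields $r\ge v_{\rm Lap}$. ∎

## Appendix D. Proof of Theorem 3.5

### D.1 Properties of the Fisher Information

**Lemma D.1.** *For $q\in(\rho,1)$, the function $1/I_q$ is concave on $[0,\infty)$. Moreover, $|I_q'|\le e^{2\epsilon}$ and $\lambda\le1/I_q(\lambda)\le\lambda+\operatorname{Var}Z_q$.*

Proof: The last two inequalities are data processing and the Cramér–Rao bound.

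Let $Y$ have the mass function $g$ of Eq. (7). Put $\ell(y)=g(y-1)/g(y)\in[q,e^\epsilon q]$ and $\Delta(y)=\ell(y+1)-\ell(y)$. A convolution of log-concave sequences is log-concave, so $\Delta\ge0$.

Let a dot denote $\partial/\partial\lambda$. Since $\dot g(y)=g(y-1)-g(y)$, we have $\dot\ell(y)=-\ell(y)\Delta(y-1)$. For bounded $\phi$ with bounded $\dot\phi$,
$$\mathbb E[\ell(Y)\phi(Y)]=\mathbb E\phi(Y+1),$$
$$\frac d{d\lambda}\mathbb E\phi(Y)=\mathbb E\big[\phi(Y+1)-\phi(Y)+\dot\phi(Y)\big].$$
Also $\dot\Delta(y)=-\Delta(y)^2-\ell(y)\big(\Delta(y)-\Delta(y-1)\big)$. Starting from $I_q=\mathbb E\ell(Y)^2-1$, these rules give
$$I_q=\mathbb E\Delta(Y),\qquad I_q'=-\mathbb E\Delta(Y)^2,$$
$$I_q''=2\,\mathbb E\Delta(Y)^3+\mathbb E\big(\Delta(Y+1)-\Delta(Y)\big)^2 .$$
The bound on $I_q'$ follows. Cauchy–Schwarz gives $2(I_q')^2\le I_qI_q''$, which is $(1/I_q)''\le0$. ∎

In particular, $1/v_\theta=\sup_qI_q$ is positive and Lipschitz. To prove uniformity in $m$, it suffices to treat sequences with $d\to\infty$ and $\lambda_d=m/d\to\lambda\in[0,\infty]$.

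### D.2 Lower Bound

For $\mathbf c\sim\mathrm{Multinomial}(m,\boldsymbol\theta)$, define
$$J(\boldsymbol\theta)=\sup_M\sum_x\mathbb E\Big(\frac{\mathbb E[c_x\mid M(\mathbf c)]}{\theta_x}-m\Big)^2,$$
where $M$ ranges over all $\epsilon$-private mechanisms.

The score of the transcript is the conditional expectation of the sum of the clients' scores. These contributions are orthogonal by Lemma 2.1. As a function of one client's input, the transcript is itself a private mechanism. Its Fisher information on the simplex therefore has trace at most $nJ(\boldsymbol\theta)$.

The function $J$ is continuous in the interior of the simplex. To see this, dominate the laws $M(\mathbf c)$ by their sum, which has mass $|\mathcal H|$. The integrand is then a fixed continuous function of $\boldsymbol\theta$ and of a probability vector on $\mathcal H$, so the continuity is uniform in $M$.

The van Trees inequality [24] states that, for a smooth compactly supported prior with finite Fisher information trace $J_0$, the Bayes squared error in dimension $d-1$ is at least $(d-1)^2/(\bar J+J_0)$. Here $\bar J$ is the prior mean of the trace of the data's Fisher information. Apply it near the uniform distribution, let $n\to\infty$, and shrink the prior. This gives
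$$\liminf_{n\to\infty}\,n\inf_{\hat\theta}\mathcal L_2(\hat\theta)\ge\frac{(d-1)^2}{d^2\,U},$$
where, under the uniform distribution,
$$U=\sup_M\sum_x\operatorname{Var}\big(\mathbb E[c_x\mid M(\mathbf c)]\big).$$
It remains to show
$$U\le(1+o(1))\,\frac{d\lambda_d^2}{v_\theta(\lambda_d)}. \tag{14}$$

**Case $\lambda=0$.** Let $X_1$ be the client's first object. By exchangeability,
$$\mathbb E[c_x\mid M(\mathbf c)]=\lambda_d\,\ell_x,\qquad\ell_x=d\Pr(X_1=x\mid M(\mathbf c)).$$
The $\ell_x$ average to $1$. By privacy, they lie in $[q,e^\epsilon q]$, where $q$ is their minimum. The average of $(\ell_x-1)^2$ is thus at most $(1-q)(e^\epsilon q-1)\le1/v_\theta(0)$. Continuity of $v_\theta$ gives Eq. (14).

**Case $\lambda=\infty$.** Here $U\le\sum_x\operatorname{Var}c_x\le d\lambda_d$, and $v_\theta(\lambda_d)\sim\lambda_d$ by Lemma D.1.

**Case $0<\lambda<\infty$.** Take a nearly optimal $M$, replace its output by the posterior mean of $\mathbf c$, and symmetrize it. Its average loss is $d\lambda-U+o(d)$. Pass to a subsequence on which $U/d$ converges.

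Let $\pi$ be the Poisson law with mean $\lambda$. For each $u$, $N_u/d\to\pi_u$ in probability. We can therefore choose deterministic histograms with $N_u/d\to\pi_u$ for all $u$ whose loss is at most $1+o(1)$ times the average. Theorem 3.2 gives a skewed configuration with
$$\sum_u\pi_u\sigma_P^2(u)\le\lambda-\lim U/d .$$

Apply Lemma 3.1 with $\mu_u=u\pi_u$, so that $dP_\mu/dP_\pi$ is the posterior mean of the count. It shows that the geometric channel has the smallest Bayes squared error among $q$-channels. There the posterior mean is $\lambda g(Y-1)/g(Y)$, and the error is $\lambda-\lambda^2I_q(\lambda)$. For $q\in\{\rho,1\}$ the error is $\lambda$. Averaging over $q$ gives
$$\sum_u\pi_u\sigma_P^2(u)\ge\lambda-\lambda^2/v_\theta(\lambda),$$
which proves Eq. (14).

### D.3 Upper Bound

Fix $q$, and let each client add independent copies of $Z_q$ to its counts. For each $x$, the server sees $n$ independent copies of $\mathrm{Bin}(m,\theta_x)+Z_q$.

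Let $g_\theta$ be the mass function of $\mathrm{Bin}(m,\theta)+Z_q$, and let $K(\theta)$ be its Fisher information about $m\theta$. If $h$ is the mass function of $\mathrm{Bin}(m-1,\theta)+Z_q$, then
$$K(\theta)=\sum_y\frac{(h(y-1)-h(y))^2}{(1-\theta)h(y)+\theta h(y-1)},\qquad\frac1{K(\theta)}\le m\theta+\operatorname{Var}Z_q. \tag{15}$$
The inequality is the Cramér–Rao bound.

**The estimator.** Fix $d$ and $m$, and put $\psi_a=\partial_a\log g_a/(m^2K(a))$. This function depends on $y$ only through its clipping to $[0,m]$, and it is smooth in $a\in[0,1]$. Hence, uniformly in $a$ and $\theta$,
$$\mathbb E_\theta\psi_a=\theta-a+O((\theta-a)^2),\qquad\operatorname{Var}_\theta\psi_a=\frac1{m^2K(\theta)}+O(|\theta-a|).$$
Average $(Y-\mathbb EZ_q)/m$ over the first $\lceil n^{2/3}\rceil$ clients and clip the result to $[0,1]$. This pilot estimate $a$ has $\mathbb E(a-\theta_x)^4=O(n^{-4/3})$. Let $\hat\theta_x$ be $a$ plus the average of $\psi_a(Y)$ over the other clients. Then, uniformly in $\boldsymbol\theta$,
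$$nm^2\,\mathbb E\|\hat\theta-\boldsymbol\theta\|^2\to\sum_x\frac1{K(\theta_x)} .$$

**The worst case.** The total variation distance between $\mathrm{Bin}(m-1,\theta)$ and $\mathrm{Poisson}(m\theta)$ is at most $m\theta^2+\theta$. All ratios of consecutive masses lie in $[\rho,e^\epsilon]$. On that cone, the summand in Eq. (15) is smooth and homogeneous of degree one in the two masses. Thus
$$|K(\theta)-I_q(m\theta)|\le C_\epsilon\,\theta(1+m\theta). \tag{16}$$

Fix $\xi>0$. We claim there is a $\theta_0>0$, independent of $d$ and $m$, such that
$$\frac1{K(\theta)}\le\frac{1+\xi}{I_q(m\theta)}\qquad\text{for }\theta\le\theta_0 .$$
If $m\theta\ge\operatorname{Var}Z_q/\xi$, this follows from Eq. (15) and Lemma D.1. Otherwise $I_q(m\theta)$ is bounded below, and it follows from Eq. (16).

At most $1/\theta_0$ values have $\theta_x>\theta_0$. Each of them satisfies $1/K(\theta_x)\le1/I_q(m\theta_x)+\operatorname{Var}Z_q$. By the concavity in Lemma D.1,
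$$\sum_x\frac1{K(\theta_x)}\le\frac{(1+\xi)\,d}{I_q(\lambda_d)}+\frac{\operatorname{Var}Z_q}{\theta_0}.$$
The last term is negligible as $d\to\infty$.

If $\lambda<\infty$, choose $q$ nearly optimal at $\lambda$ and use continuity. If $\lambda=\infty$, every fixed $q$ has $1/I_q(\lambda_d)\sim v_\theta(\lambda_d)$. Letting $\xi\to0$ completes the proof. ∎

## Appendix E. Proof of Theorem 4.1

**Fixed skew.** An unbiased $q$-channel must have $q\in(\rho,1)$. Put
$$\mu_0=-\frac q{(1-q)(1-\rho)},\qquad\mu_u=p^{u-1}\quad(u\ge2),$$
and choose $\mu_1$ so that $\sum_u\mu_u=0$. By Eq. (5), $\sum_u\mu_u(u-1)=\sigma_q^2(1)$.

In the geometric channel, $dP_\mu/dP_1$ has mean zero and is constant on $y\le0$. Its increment is $1/(1-q)$ at $y=1$ and $1$ at each $y\ge2$. It therefore equals $T_q-1$. By Lemma 3.1 with $\pi=\delta_1$ and $j=1$, every $q$-channel satisfies $\mathbb E_1(dP_\mu/dP_1)^2\le\sigma_q^2(1)$. For an unbiased channel, Cauchy–Schwarz then gives $\sigma_P^2(1)\ge\sigma_q^2(1)$.

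**A better mixture.** Let $q$ minimize $\sigma_q^2(1)$, and put $\eta=e^{-\epsilon/2}$. We have $\sigma_q^2(1)\ge p+q$ for every skew, while the skew $\eta$ gives $(2+o(1))\eta$ as $\epsilon\to\infty$. Hence $p\sim q\sim\eta$ and $\sigma_q^2(1)\sim2\eta$.

Consider a second channel, with skew $2\rho$ and $Y'=u+Z_{2\rho}$. For a large integer $L$, its output is
$$T'=1+(Y'-1)\,1[Y'>L]-3\cdot1[Y'\le0].$$
For fixed $L$, both its bias $b(u)=\mathbb E_uT'-u$ and its mean squared error are bounded in $u$. Extend $b$ by zero to the negative integers, and put
$$\tilde b(y)=\frac{(1+\rho)\,b(y)-p\,b(y+1)-q\,b(y-1)}{(1-p)(1-q)} .$$
This inverts the two geometric convolutions, so $\mathbb E\tilde b(u+Z_q)=b(u)$. See [15] for unbiased inversion in the symmetric case.

With probability $\omega$, use the second channel. Otherwise use skew $q$ and output
$$T_q(Y)-\frac\omega{1-\omega}\,\tilde b(Y).$$
This is an unbiased skewed configuration $P$, and $\sigma_P^2(u)=\sigma_q^2(u)+O(\omega)$ uniformly in $u$. Since $T_q-1=dP_\mu/dP_1$ in the geometric channel, the derivative of $\sigma_P^2(1)$ at $\omega=0$ is
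$$\mathbb E_1(T'-1)^2-\sigma_q^2(1)-2\sum_u\mu_ub(u).$$

Let $h_u=\Pr_u(Y'\le0)=\frac{(2\rho)^u}{2(1-\rho)}$. As $L\to\infty$, we have $b(u)\to1-u-3h_u$, with $|b(u)|=O(1+u)$ uniformly in $L$. The derivative therefore tends to
$$9h_1+\sigma_q^2(1)+6\sum_u\mu_uh_u=2\eta-3\eta+o(\eta).$$
Fix $\epsilon$ large enough that this limit is negative, and then fix $L$ so that the derivative is negative.

The tangent line to $\sigma_q^2$ at $u=1$ has positive slope. By strict concavity, it exceeds $\sigma_q^2(u)$ by a fixed positive margin at every other integer $u\ge0$. For small $\omega>0$, the parallel line through $(1,\sigma_P^2(1))$ thus still dominates $\sigma_P^2$. Eq. (3) gives
$$v_f(1)\le\sigma_P^2(1)<\sigma_q^2(1).\qquad∎$$
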